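\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\VC}{VCdim}
\DeclareMathOperator{\osc}{osc}

\title{Short proofs of radius-margin bounds for deep networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharma, Jayadeva and Soman bound the margin Vapnik-Chervonenkis (VC) dimension
of a feed-forward network by a product $B$ of the squared data radius, the
widths, and the squared weight norms and Lipschitz constants. Their proof keeps
the hidden layers fixed while the labels vary. We prove that statement in a few
lines and without probability, by writing down a labeling that cannot be fitted.
We then treat the stronger reading of the theorem, which their proof does not
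reach, in which every layer may be retrained for each labeling. There we obtain
the same bound $B$ for odd activations, and for all activations when the signs
of the weights are prescribed. In the remaining case, which includes
unrestricted ReLU networks, we fall short of $B$. We prove $B+O(\sqrt B)$ for
each fixed architecture, and $O(B\ln(2P))$ for all architectures with $P$ hidden
layers.
\end{abstract}

\section{Introduction}
Deep networks often have more weights than training samples, so it is natural
to measure their capacity by the size of the weights. The model for such results
is the radius-margin bound for separating hyperplanes \citep{vapnik}.
\citet{gurvits} gave a short probabilistic proof of it, and averaging over random
labels is now the textbook argument \citep{mohri}. \citet{hush} showed that the
regular simplex is the extremal configuration for affine hyperplanes.
\citet[Theorem 1]{sharma} applied the averaging argument to the last hidden layer
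of a network and obtained the bound $B$ of eq.~\ref{eq:B} below.

A second line of work lets all the layers vary and removes them one at a time
with the contraction principle \citep{ledoux,bartlett}. For ReLU networks the
estimates of \citet{neyshabur} lose a factor of order $4^P$ relative to $B$. They
also observed that the exponential loss can be avoided for antisymmetric
activations. \citet{golowich} carried out the contraction inside an exponential
moment, which reduces the loss to order $P$, and \citet{nakhleh} used this
strategy for deep variation spaces. \citet{shamir} obtained a bound under
Frobenius and operator norm constraints, quartic in the inverse accuracy, by
charging the error made in each layer to the norm lost there.

Our results are the following. First, we prove the bound of \citet{sharma} in the
setting of their proof by choosing the labels one at a time. This removes the
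random labels, the independence computation and Jensen's inequality. The choice
of signs is the classical one behind the perceptron mistake bound
\citep{novikoff}, and we claim no novelty for it. Next, we show that an argument
of this type cannot cover retrained hidden layers, and we treat those by a
second-moment version of the contraction argument. It keeps the constant exactly
for odd activations and for prescribed signs. Finally, for general activations we
reduce the loss from order $P$ to order $\ln(2P)$, a bound we have not seen
elsewhere. We neither prove nor refute the exact bound $B$ in this last case.

\section{Preliminaries}
Inputs lie in the ball $\|x\|\le R$ of $\R^d$, where $\|\cdot\|$ is the Euclidean
norm. A network has $P\ge1$ hidden layers of widths $h_1,\dots,h_P$ and
$h_{P+1}=1$ output neuron. Neuron $t$ of layer $k$ has incoming weights $w_k^t$
with $\|w_k^t\|\le A_k$. The network computes
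\[
\phi_0(x)=x,\qquad
\phi_k(x)=\big(\sigma(w_k^t\cdot\phi_{k-1}(x))\big)_{t=1}^{h_k}
\quad(1\le k\le P),\qquad
f(x)=w_{P+1}^1\cdot\phi_P(x).
\]
\textbf{Activation}: The function $\sigma:\R\to\R$ is $L$-Lipschitz with
$\sigma(0)=0$, and it acts on vectors coordinatewise. In particular,
\begin{equation}\label{eq:growth}
|\sigma(u)|\le L|u|.
\end{equation}
The constants $R,L,A_k$ are positive, and we put
\begin{equation}\label{eq:B}
B=R^2A_{P+1}^2L^{2P}\prod_{k=1}^Ph_kA_k^2 .
\end{equation}
\textbf{Shattering with margin}: A class shatters $x_1,\dots,x_m$ if for each
$y\in\{-1,1\}^m$ it contains an $f$ with $y_if(x_i)\ge1$ for all $i$. This is
separation with output margin $1/\|w_{P+1}^1\|$. We write $\VC$ for the largest
size of a set shattered in this sense.

\medskip\noindent
\textbf{Hypothesis classes}: The class $\F$ consists of all the networks above.
In the subclass $\F_\phi$ the hidden layers are fixed, arbitrarily, and only the
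output weights vary. Layers $2,\dots,P+1$ contain $N=\sum_{k=1}^Ph_kh_{k+1}$
weights. For $s\in\{-1,1\}^N$, the subclass $\F_s$ requires each of these weights
to be zero or to have the sign given by $s$. Their magnitudes and the whole first
layer remain free.

\section{Radius-margin bounds}
We state the bounds here and prove them in the Appendix. The first is the
statement established by the argument of \citet{sharma}.

\begin{theorem}\label{th:1}
For every choice of the hidden layers, $\VC(\F_\phi)\le B$.
\end{theorem}

Two features of the proof are worth recording:
\begin{enumerate}
\item Given more than $B$ points, it finds in one pass a labeling that cannot be
fitted with the required margin.
\item Like the original proof, it uses no property of $\sigma$ other than
eq.~\ref{eq:growth}.
\end{enumerate}

\noindent\textbf{Effect of retraining the hidden layers}: The original proof
takes $\phi_P(x_i)\cdot\phi_P(x_j)$ outside an expectation over the labels. This
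step is unavailable for $\F$, where $\phi_P$ depends on the labels, and
eq.~\ref{eq:growth} alone cannot repair it. To see this, let $P=h_1=d=1$,
$R=L=A_2=1$ and $A_1=3$, so that $B=9$. For any $m$, choose $x_i\in[1/2,1]$ and,
for each labeling $y$, a weight $w_y\in[2,3]$, so that all products $w_yx_i$ are
distinct. Interpolate $\sigma(0)=0$ and $\sigma(w_yx_i)=y_i$ linearly, and extend
by constants. This $\sigma$ satisfies eq.~\ref{eq:growth}, yet the $m$ points are
shattered. The next theorem therefore uses the full Lipschitz property.

\begin{theorem}\label{th:2}
With all layers allowed to depend on the labeling, the following hold.
\begin{enumerate}
\item[(a)] If $\sigma$ is odd, then $\VC(\F)\le B$.
\item[(b)] For every $\sigma$ and every sign pattern $s$, $\VC(\F_s)\le B$.
\item[(c)] For every $\sigma$,
$\VC(\F)\le\min\big\{2^PB,\ \big(\sqrt B+\sqrt{2N\ln2}\,\big)^2\big\}$.
\end{enumerate}
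\end{theorem}

\noindent\textbf{Implications}: Part (a) gives the stronger reading of the theorem
for $\tanh$ networks. Part (c) gives it to leading order as $B\to\infty$, for
every activation and every fixed architecture. The constant in (a) is optimal.
Indeed, for $\sigma(u)=Lu$, identical neurons joined by weights
$A_{k+1}/\sqrt{h_k}$ compute every linear function of norm at most $\sqrt B/R$.
When $d\ge\lfloor B\rfloor$, these functions shatter $\lfloor B\rfloor$ orthogonal
points of norm $R$.

\subsection{General activations and depth}
Parts (a) and (b) rest on the inequality
$\E_y(\sup_f\sum_iy_if(x_i))^2\le Bm$, which is false for $\F$ in general. Take
$\sigma(u)=|u|$, $P=h_1=1$ and $R=A_1=A_2=1$, so that $B=1$, and take three unit
vectors in the plane at angles of $120^\circ$. The possible outputs include all
permutations of $\pm\frac{\sqrt3}2(1,1,0)$ and $\pm(1,\frac12,\frac12)$. The
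supremum is thus at least $\sqrt3$ for every labeling, and at least $2$ for the
constant ones. This does not refute $\VC(\F)\le B$, but it shows that uniform
averaging over labels cannot prove it. Averaging does come within a logarithm of
the depth.

\begin{theorem}\label{th:3}
For every $\sigma$ and all widths, $\VC(\F)\le1600\,B\ln(2P)$.
\end{theorem}

\section{Conclusion}
With fixed hidden layers, the radius-margin bound follows from the
Cauchy--Schwarz inequality and a greedy choice of labels. With retrained layers,
the same bound holds for odd activations and for prescribed signs. For other
activations, including ReLU, it holds up to the corrections in
Theorems~\ref{th:2}(c) and~\ref{th:3}. We leave open whether these corrections
can be removed.

\appendix
\section*{Appendix}
In each proof, $x_1,\dots,x_m$ are shattered by the class in question.

\subsection*{Proof of Theorem \ref{th:1}}
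\textbf{Proof}: Each of the $h_k$ coordinates of $\phi_k(x)$ has absolute value at
most $LA_k\|\phi_{k-1}(x)\|$, so $z_i=\phi_P(x_i)$ satisfies
$A_{P+1}^2\|z_i\|^2\le B$. Choose $y_1,\dots,y_m\in\{-1,1\}$ in turn so that
$y_iz_i\cdot\sum_{j<i}y_jz_j\le0$. If the output weights $w$ fit this labeling,
then
\[
m^2\le\Big(w\cdot\sum_iy_iz_i\Big)^2
\le A_{P+1}^2\Big\|\sum_iy_iz_i\Big\|^2
\le A_{P+1}^2\sum_i\|z_i\|^2\le Bm .
\]
Hence $m\le B$. \hfill$\square$

\subsection*{Proof of Theorem \ref{th:2}}
\textbf{Proof}: For a bounded set $G\subset\R^m$ containing $0$, let
$Q(G)=\E(\sup_{g\in G}y\cdot g)^2$, with $y$ uniform on $\{-1,1\}^m$. Note that
$Q(-G)=Q(G)$.

\medskip\noindent
\textbf{Removing an activation}: We first prove the following case of the
contraction principle of \citet{ledoux}:
\begin{equation}\label{eq:contract}
Q(\sigma(G))\le L^2Q(G).
\end{equation}
Replace $\sigma(g_i)$ by $Lg_i$ for one index $i$ at a time. Fix the signs other
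than $y_i$, let $a(g)$ be the sum of the other $m-1$ terms, and put
\[
U_\pm=\sup_g\big(a(g)\pm\sigma(g_i)\big),\qquad
V_\pm=\sup_g\big(a(g)\pm Lg_i\big).
\]
These numbers are nonnegative because $0\in G$. Eq.~\ref{eq:growth} gives
$\max U_\pm\le\max V_\pm$, and the Lipschitz property gives
\[
U_++U_-\le\sup_{g,g'}\big(a(g)+a(g')+L|g_i-g_i'|\big)=V_++V_- .
\]
Sort the two pairs as $u_1\ge u_2$ and $v_1\ge v_2$. Then
\[
u_1^2+u_2^2=(u_1-u_2)u_1+u_2(u_1+u_2)\le u_1v_1+u_2v_2 .
\]
By Cauchy--Schwarz, $u_1^2+u_2^2\le v_1^2+v_2^2$. So no replacement decreases $Q$,
which proves eq.~\ref{eq:contract}.

\medskip\noindent
\textbf{Removing a layer}: Let $G_{k,t}$ be the set of vectors
$(w_k^t\cdot\phi_{k-1}(x_i))_{i=1}^m$ as the network ranges over the class. Then
$Q(G_{1,t})=A_1^2\,\E\|\sum_iy_ix_i\|^2\le A_1^2R^2m$. Every element of
$G_{k+1,t}$ has the form $\sum_{j=1}^{h_k}|w_j|\,g^j$, where $\|w\|\le A_{k+1}$
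and $g^j$ belongs to
\[
H_j=\begin{cases}
\sigma(G_{k,j}) & \text{in case (a), as }G_{k,j}=-G_{k,j}\text{ and }\sigma\text{ is odd},\\
s_j\,\sigma(G_{k,j}) & \text{in case (b), with }s_j\text{ the sign prescribed for }w_j,\\
\sigma(G_{k,j})\cup-\sigma(G_{k,j}) & \text{in case (c)}.
\end{cases}
\]
Cauchy--Schwarz gives $Q(G_{k+1,t})\le A_{k+1}^2\sum_jQ(H_j)$. In cases (a) and
(b), eq.~\ref{eq:contract} gives $Q(H_j)\le L^2Q(G_{k,j})$. By induction, for any
$m$ inputs,
\begin{equation}\label{eq:Q}
Q(G_{P+1,1})\le Bm .
\end{equation}
Shattering makes the left side at least $m^2$, which proves (a) and (b). In case
(c) we have $Q(H_j)\le2L^2Q(G_{k,j})$, and hence $m\le2^PB$.

\medskip\noindent
\textbf{The second bound in (c)}: We use the inequality of \citet{mcdiarmid}: if
changing one sign changes $X(y)$ by at most $2$, then
$\Pr(X\ge\E X+r)\le e^{-r^2/(2m)}$ for $r\ge0$. It applies to
\[
X_s(y)=\sup_{f\in\F_s}\sum_iy_i\,\chi(f(x_i)),\qquad
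\chi(u)=\max(-1,\min(1,u)).
\]
Eq.~\ref{eq:contract} for $\chi$ and eq.~\ref{eq:Q} for $\F_s$ give
$\E X_s\le\sqrt{Bm}$. Each $y$ has $X_s(y)=m$ for some $s$, so some $s$ has
$\Pr(X_s=m)\ge2^{-N}$. If $m>B$, it follows that
$2^{-N}\le\exp(-(\sqrt m-\sqrt B)^2/2)$, that is,
$\sqrt m\le\sqrt B+\sqrt{2N\ln2}$. \hfill$\square$

\subsection*{Proof of Theorem \ref{th:3}}
Let $\xi$ be a standard Gaussian vector in $\R^m$. We need a version of the
Sudakov--Fernique comparison that controls the difference of two maxima at the
same $\xi$. The path in its proof is that of \citet{alexander}, also used by
\citet{bezdek}. Integrating an exponential moment along a path is the
Maurey--Pisier method \citep{pisier}.

\begin{lemma}\label{lem}
Let $a_\theta,b_\theta\in\R^m$ and $c_\theta\in\R$ be finite families such that
$\|b_\theta-b_{\theta'}\|\le\|a_\theta-a_{\theta'}\|$ and
$\|a_\theta-b_\theta\|\le\delta$ for all $\theta,\theta'$. Put
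\[
D=\max_\theta(\xi\cdot b_\theta+c_\theta)-\max_\theta(\xi\cdot a_\theta+c_\theta).
\]
Then $\E e^{\lambda D}\le e^{\pi^2\lambda^2\delta^2/8}$ for all $\lambda\ge0$.
\end{lemma}

\noindent\textbf{Proof}: For $0\le t\le\pi$ define
\[
z_\theta(t)=\Big(\frac{a_\theta+b_\theta}2+\frac{a_\theta-b_\theta}2\cos t,\ \
\frac{a_\theta-b_\theta}2\sin t\Big)\in\R^{2m}.
\]
This path runs from $(a_\theta,0)$ to $(b_\theta,0)$ with speed
$\|\dot z_\theta\|\le\delta/2$. Write $\Delta$ for the value at $\theta$ minus the
value at $\theta'$. The function
$2\|\Delta z\|^2=\|\Delta a\|^2+\|\Delta b\|^2+(\|\Delta a\|^2-\|\Delta b\|^2)\cos t$
is nonincreasing, so $\Delta\dot z\cdot\Delta z\le0$.

Fix $t$ and order the indices. Let $E_\theta$ be the set of $\zeta\in\R^{2m}$ for
which $\theta$ is the first maximizer of $\zeta\cdot z_\theta+c_\theta$, and put
$v_t(\zeta)=\dot z_\theta$ on $E_\theta$. The translates
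$E_\theta-\lambda\dot z_\theta$ are disjoint. Indeed, if $\theta<\theta'$,
$\zeta\in E_\theta$ and $\zeta'\in E_{\theta'}$, then
$(\zeta-\zeta')\cdot\Delta z>0$, which excludes
$\zeta-\zeta'=\lambda\Delta\dot z$. Adding the Gaussian measures of the translates
gives, for a standard Gaussian $\zeta=(\xi,\xi')$,
\[
\E\exp\big(\lambda\,\zeta\cdot v_t-\lambda^2\|v_t\|^2/2\big)\le1,
\qquad\text{and so}\qquad
\E e^{\lambda\zeta\cdot v_t}\le e^{\lambda^2\delta^2/8}.
\]
The function $t\mapsto\max_\theta(\zeta\cdot z_\theta(t)+c_\theta)$ is Lipschitz,
with derivative $\zeta\cdot v_t$ almost everywhere. Thus
$D=\int_0^\pi\zeta\cdot v_t\,dt$, and Jensen's inequality gives
$\E e^{\lambda D}\le\frac1\pi\int_0^\pi\E e^{\pi\lambda\zeta\cdot v_t}\,dt
\le e^{\pi^2\lambda^2\delta^2/8}$. \hfill$\square$

\medskip\noindent
\textbf{Proof of the theorem}: We charge the effect of each activation to the
amount by which it shrinks the range of a neuron. Compare the accounting by lost
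norm in \citet{shamir}.

\medskip\noindent
\textbf{Normalization}: Choose one fitting network for each labeling. Put
$M_1=RA_1$ and $M_{k+1}=L\sqrt{h_k}\,A_{k+1}M_k$, so that $M_{P+1}=\sqrt B$. Let
$G_k$ be the finite set of vectors $(w_k^t\cdot\phi_{k-1}(x_i)/M_k)_{i=1}^m$ that
occur in these networks. The function $\sigma_k(u)=\sigma(M_ku)/(LM_k)$ is
$1$-Lipschitz and vanishes at $0$. Since $\|w\|_1\le\sqrt{h_k}\|w\|$ on
$\R^{h_k}$,
\begin{equation}\label{eq:hull}
G_{k+1}\subset\operatorname{conv}\big(\sigma_k(G_k)\cup-\sigma_k(G_k)\big).
\end{equation}
By induction, every $G_k$ lies in $[-1,1]^m$.

\medskip\noindent
\textbf{Loss of range}: Let $\osc g$ be the diameter of
$T=\{0,g_1,\dots,g_m\}$. This is a norm on $\R^m$. For $g\in G_k$ put
$\eta=\eta(g)=\osc g-\osc\sigma_k(g)\in[0,2]$. We claim that some sign $s=s(g)$
satisfies
\begin{equation}\label{eq:close}
\|g-s\,\sigma_k(g)\|\le2\eta\sqrt m .
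\end{equation}
Choose $q\le p$ in $T$ and a sign $s$ with
$s(\sigma_k(p)-\sigma_k(q))=\osc g-\eta$. Then $\ell=\osc g-(p-q)$ lies in
$[0,\eta]$. The function $r(u)=u-s\sigma_k(u)$ is nondecreasing and $2$-Lipschitz.
It increases by $\eta-\ell$ on $[q,p]$, and by at most $2\ell$ on the rest of
$[\min T,\max T]$. As $r(0)=0$, we get $|r|\le\eta+\ell\le2\eta$ on $T$, which
proves eq.~\ref{eq:close}.

\medskip\noindent
\textbf{One layer}: Put $\tau=2\sqrt{\ln(2P)}$, $\beta=\pi\tau\sqrt m$ and
\[
X_k=\max_{g\in G_k}\big(|\xi\cdot g|+\beta\osc g\big).
\]
Split $G_k$ into at most $2P$ cells, on each of which $s(g)=s$ is constant and
$2(j-1)/P\le\eta(g)\le2j/P$ for some $j\in\{1,\dots,P\}$. For each cell and each
$\varepsilon\in\{-1,1\}$, apply Lemma~\ref{lem} to
\[
a_g=\varepsilon g,\qquad b_g=\varepsilon s\,\sigma_k(g),\qquad
c_g=\beta\osc g,\qquad \delta=4j\sqrt m/P .
\]
The resulting $D$ satisfies $\E e^{\lambda D}\le e^{\lambda^2\kappa^2/2}$ with
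$\kappa=2\pi j\sqrt m/P\le2\pi\sqrt m$. On the cell we have
$\beta\eta(g)\ge\tau\kappa-2\beta/P$, and therefore
\[
\xi\cdot b_g+\beta\osc b_g=\xi\cdot b_g+c_g-\beta\eta(g)
\le X_k+(D-\tau\kappa)+2\beta/P .
\]
By eq.~\ref{eq:hull} and convexity,
$X_{k+1}\le X_k+2\beta/P+\sum(D-\tau\kappa)_+$, where the sum has at most $4P$
terms. Using $u_+\le e^{\lambda u}/\lambda$ with $\lambda=\tau/\kappa$, we get
\[
\E(D-\tau\kappa)_+\le\frac\kappa\tau e^{-\tau^2/2}\le\frac{2\pi\sqrt m}{4P^2\tau},
\qquad\text{so}\qquad
\E X_{k+1}\le\E X_k+\frac1P\Big(2\beta+\frac{2\pi\sqrt m}\tau\Big).
\]

\noindent
\textbf{Summing over the layers}: We have
$\E X_1\le\E\|\sum_i\xi_ix_i\|/R+2\beta\le\sqrt m+2\beta$. Since
$\tau^2\ge4\ln2$,
\[
\E X_{P+1}\le\big(1+4\pi\tau+2\pi/\tau\big)\sqrt m\le15.5\,\tau\sqrt m .
\]
On the other hand, the network that fits the signs of $\xi$ gives
$X_{P+1}\ge\sum_i|\xi_i|/\sqrt B$, which has mean $m\sqrt{2/(\pi B)}$. Hence
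$m\le\frac\pi2(15.5\,\tau)^2B\le1600\,B\ln(2P)$. \hfill$\square$

\end{document}
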